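\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\title{Realizability of Exact $p$-Wasserstein Dynamics:\\ A Sharp Threshold for Flows with a Gaussian Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when a continuous normalizing flow can follow exact $p$-Wasserstein dynamics between a Gaussian prior and low-dimensional data in a high-dimensional space. Exactness guarantees for Potential Matching Optimal Transport (PMOT) assume that such a flow exists. Scale the prior to have unit mean square norm, and let the data have a density on a fixed subspace of dimension at least two. Our main result is that, as the ambient dimension grows, exact flows can approximate the data if and only if $p=2$, or $p<2$ and the data lie in a ball of explicit radius $r_p$. In every other case, all nearby distributions, however smooth, have optimal maps with a jump of dimension-free size. Standardized data fail the criterion for every $p\ge4/3$ other than $2$. For $p>2$ we also prove that exact flows collapse modes of equal norm, and that already in the plane the optimal map from the prior to any correlated Gaussian with the same marginals is discontinuous.
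\end{abstract}

\section{Introduction}

A Continuous Normalizing Flow (CNF) connects data to a Gaussian prior through an ordinary differential equation. Many flows connect the same two distributions, and optimal transport (OT) is a natural way to choose among them. For the quadratic cost this choice loses no expressive power, since smooth optimal maps can approximate any data distribution \citep{huang}.

\citet{pmot} recently extended this program to the costs $|x-y|^p$. Their method, PMOT, penalizes the deviation of a potential flow from its own straight bridges. They prove that a regular zero-loss solution is the $p$-optimal flow. The theorem assumes that the optimal dynamics come from an admissible potential and that the intermediate distributions have full support. It leaves open for which data these assumptions can hold, even approximately. The answer decides whether $p$ can be chosen freely, or whether choosing it restricts what an exact model can generate.

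In this work we answer the question for data of low intrinsic dimension in a large ambient space. Both directions of the proof rest on the concentration of the prior near a sphere. A data point that receives appreciable mass receives it from nearly opposite points of that sphere. A continuous optimal map must then fill in the region between them, and this forces an explicit inequality on every pair of data points. For $p<2$ the same inequality, in infinitesimal form, is a convexity property. We use it to build continuous $p$-optimal maps out of quadratic ones, up to the exact radius at which it fails.

Our contributions are the following.
\begin{itemize}
\item We give a necessary and sufficient condition for exact $p$-Wasserstein flows to approximate a density on a subspace, with a convergence rate when it holds (Theorem~\ref{thm:main}).
\item We prove a two-point obstruction that makes no assumption on the rest of the data. It produces an empty ball in the geodesic and a jump in the optimal map, both of dimension-free size (Theorem~\ref{thm:cavity}).
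\item We show that for $p>2$ the failure needs neither high dimension nor irregular data. It occurs between arbitrarily close planar Gaussians (Theorem~\ref{thm:gauss}).
\end{itemize}

\section{Preliminaries}

\subsection{General $p$-Cost OT with a Gaussian Prior}

Fix $p\in(1,\infty)$ and put
\[
q=\frac p{p-1},\qquad \kappa=\frac{p-2}{p-1},\qquad h(u)=\frac{|u|^p}p,\qquad h^*(\xi)=\frac{|\xi|^q}q .
\]
The maps $A_p=\nabla h$ and $A_q=\nabla h^*$ are inverse to each other.

The prior is $\gamma_d=\mathcal N(0,I_d/d)$. This is the standard prior with all lengths divided by $\sqrt d$. Data standardized coordinate by coordinate therefore satisfy $\E|X|^2=1$, and a length of order one here is a length of order $\sqrt d$ in the usual units.

For $\mu\in\mathcal P_p(\R^d)$ there is a unique optimal plan $\pi$ between $\mu$ and $\gamma_d$ for the cost $h(y-x)$. It is the law of $(G(Y),Y)$, where $Y\sim\gamma_d$ and $G$ is the \emph{optimal generator} \citep{gm}. Its support $\Gamma$ is cyclically monotone for this cost. In particular,
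\begin{equation}\label{eq:mon}
h(y-x)+h(y'-x')\le h(y-x')+h(y'-x)\qquad\text{for }(x,y),(x',y')\in\Gamma .
\end{equation}
The $W_p$ geodesic is $\rho_t=(z_t)_\#\pi$, where $z_t(x,y)=(1-t)x+ty$.

\subsection{Realizable Distributions}

PMOT uses the velocity $v_\Phi=-A_q(\nabla_x\Phi)$. Its loss vanishes when almost every trajectory is a straight line of constant speed and the terminal law is the prior. Under the hypotheses of \citet[Theorem 3.2]{pmot}, the intermediate laws of the flow form the geodesic and have full support. Those hypotheses can therefore hold only for the following class.

\begin{definition}
A law $\mu\in\mathcal P_p(\R^d)$ is \emph{realizable} if $\supp\rho_t=\R^d$ for all $t\in(0,1)$.
\end{definition}

\begin{proposition}\label{prop:flows}
(1) If $G$ has a continuous version, then $\mu$ is realizable.

(2) Every realizable law is a $W_p$-limit of laws for which zero PMOT loss is attained by some $\Phi\in C^1([0,1]\times\R^d)$, with $v_\Phi$ Lipschitz in space and with a bi-Lipschitz $p$-optimal flow map.
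\end{proposition}

Thus realizable laws, laws with a continuous optimal generator, and laws generated by exact potential flows all have the same closure. The proof is in Appendix~\ref{app:flows}.

For $\nu\in\mathcal P_p(\R^k)$ and $d>k$, we regard $\R^k$ as a coordinate subspace of $\R^d$. The best error that an exact flow can achieve is
\[
e_{p,d}(\nu)=\inf\{W_p(\mu,\nu):\ \mu\in\mathcal P_p(\R^d)\text{ is realizable}\}.
\]

\section{Realizability of $p$-Wasserstein Dynamics}

\subsection{The Sharp Threshold}

For $c\in(0,1]$ let
\begin{equation}\label{eq:g}
g_p(c)=c^{-\kappa}\bigl(1+(p-2)c^2\bigr),\qquad\text{so that}\qquad g_p'(c)=-\kappa c^{-\kappa-1}(1-pc^2).
\end{equation}
When $p<2$, this function increases from $0$ and then decreases to $g_p(1)=p-1$. Hence exactly one $c_p\in(0,1)$ satisfies $g_p(c_p)=p-1$. Define
\[
r_p=\frac{c_p}{\sqrt{1-c_p^2}} .
\]

\begin{theorem}[Sharp realizability threshold]\label{thm:main}
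Let $k\ge2$ and $\nu\in\mathcal P_p(\R^k)$.
\begin{enumerate}
\item If $p=2$, then $e_{p,d}(\nu)=0$ for every $d>k$.
\item If $p<2$ and $\supp\nu\subset\{|x|\le r_p\}$, then for every $d>k$,
\[
e_{p,d}(\nu)\le C_p\sqrt{\frac{k+\log d}{d}} .
\]
\item If $p<2$ and $\supp\nu\cap\{|x|>r_p\}$ has positive Lebesgue measure in $\R^k$, then $\liminf_{d}e_{p,d}(\nu)>0$.
\item If $p>2$, then $\liminf_d e_{p,d}(\nu)>0$ whenever $\supp\nu$ contains two points of equal norm or has Hausdorff dimension greater than one.
\end{enumerate}
In particular, if $\nu$ has a density, then $e_{p,d}(\nu)\to0$ if and only if $p=2$, or $p<2$ and $\supp\nu\subset\{|x|\le r_p\}$.
\end{theorem}

For $p<2$, bounded data can be brought below the threshold by rescaling. For $p>2$, no rescaling or translation helps for data on a manifold of dimension two or more. Part 1 is classical and is included for comparison. The proof is in Appendix~\ref{app:main}.

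\subsection{A Two-Point Obstruction}

The lower bounds come from a statement that does not involve a subspace. Put
\[
\bar h(x)=\frac{(1+|x|^2)^{p/2}}p,\qquad u_*(x)=-A_q\bigl(\nabla\bar h(x)\bigr),
\]
and define
\begin{equation}\label{eq:D}
D(x,x')=h\bigl(x+u_*(x)-x'\bigr)-h\bigl(u_*(x)\bigr)-\bar h(x')+\bar h(x).
\end{equation}
This quantity depends only on $|x|$, $|x'|$ and $x\cdot x'$. It vanishes identically when $p=2$.

\begin{theorem}[Cavities and jumps of dimension-free size]\label{thm:cavity}
For $R,\eta>0$ there is $\delta_0=\delta_0(p,R,\eta)>0$ with the following property. Let $0<\delta\le\delta_0$, $d\ge\delta^{-2}$ and $\mu\in\mathcal P_p(\R^d)$. Suppose that $|x|,|x'|\le R$ and
\[
D(x,x')\le-\eta,\qquad \mu(B(x,\delta))\ge e^{-\delta^2d},\qquad \mu(B(x',\delta))\ge e^{-\delta^2d}.
\]
Then, at $t=\sqrt\delta$, the geodesic $\rho_t$ gives no mass to $B(x+tu_*(x),\delta)$. Moreover, $G$ has a jump: $\Gamma$ contains pairs $(x_1,y)$ and $(x_2,y)$ with $|x_1-x_2|\ge\delta$.
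\end{theorem}

The proof is in Appendix~\ref{app:cavity}. Since exponentially small masses suffice, the theorem applies to exponentially large datasets.

\begin{corollary}[Mode collapse]\label{cor:collapse}
Let $p>2$ and $r,\varepsilon>0$. Let $\delta$ be small in terms of $p,r,\varepsilon$, and let $d\ge\delta^{-2}$. Let $M$ be a nonempty set of at most $e^{\delta^2d/2}$ points of norm $r$ in $\R^d$. For every realizable $\mu$ there is $x\in M$ such that
\[
\mu\Bigl(\bigcup_{x'\in M,\ |x'-x|\ge\varepsilon}B(x',\delta)\Bigr)\le e^{-\delta^2d/2}.
\]
\end{corollary}

\subsection{Gaussian Data in the Plane}

\begin{theorem}[Planar Gaussians]\label{thm:gauss}
Let $p>2$ and $d=2$. Let the positive definite matrix $\Sigma$ have one eigenvalue larger than $1$ and one smaller than $1$, with $\det\Sigma\ne1$. Then $\mathcal N(0,\Sigma/2)$ has a $W_p$-neighborhood containing no realizable law. In particular, its optimal generator has no continuous version.
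\end{theorem}

This covers every nonsingular correlation matrix other than the identity. For $p=2$ the corresponding map is linear. The obstruction here is local and sits at the origin, where the map expands one direction and contracts the other. The proof, in Appendix~\ref{app:gauss}, is independent of Theorems~\ref{thm:main} and~\ref{thm:cavity}.

\begin{remark}
These results concern exact dynamics. They give no positive lower bound on the training loss of a flow that may bend on a set of small probability. Also, the potentials in Proposition~\ref{prop:flows} are $C^1$, and we do not claim the $C^2$ regularity used by \citet{pmot}.
\end{remark}

\section{Examples}

\paragraph{Standardized data.}
For $p<2$ we have $r_p\le1$ exactly when $g_p(2^{-1/2})\ge p-1$. This reduces to $q^2\ge2^q$, that is, to $p\ge4/3$. A density with $\int|x|^2\,d\nu=1$ has mass outside the unit ball. It therefore cannot be approximated for any $p\ge4/3$ other than $2$. This includes both nonquadratic exponents tested by \citet{pmot}, namely $3/2$ and $3$. Explicitly,
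\[
r_{4/3}=1,\qquad r_{3/2}=\Bigl(\frac{\sqrt5-1}2\Bigr)^{1/2}\approx0.786 .
\]

\paragraph{Smooth positive densities.}
The law $\nu*\mathcal N(0,\sigma^2I_d/d)$ has a positive analytic density and lies within $C_p\sigma$ of $\nu$. In cases 3 and 4 of Theorem~\ref{thm:main}, it is not realizable for small fixed $\sigma$ and all large $d$.

The noise level need not be tiny. Take $p=3$, $\nu=\frac12(\delta_{e_1}+\delta_{-e_1})$ and $\sigma=0.2$. Uniqueness gives $\Gamma=-\Gamma$, and $z_{1/2}$ is injective on $\Gamma$ by Lemma~\ref{lem:lip}. Realizability would thus give $(0,0)\in\Gamma$. Then \eqref{eq:mon} yields
\[
W_3^3\le\E|X|^3+\E|Y|^3\longrightarrow1.04^{3/2}+1<2.07 .
\]
Comparing standard deviations coordinate by coordinate gives $\liminf_d W_2^3\ge1.64^{3/2}>2.1$. Since $W_2\le W_3$, this is a contradiction for large $d$.

\section{Related Work}

\paragraph{Straight flows and expressivity.}
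OT-Flow \citep{onken} regularizes potential flows toward quadratic OT. \citet{liu} related straight potential flows to optimality for convex costs, and \citet{hcd} showed that this relation needs a support condition. These works and \citet{pmot} study whether a given flow is optimal. We study whether an optimal flow exists. Known limitations of generative maps show that Lipschitz constants must be large for multimodal or topologically mismatched data \citep{cornish,salmona}. Our lower bounds hold with no restriction on Lipschitz constants.

\paragraph{Regularity for general costs.}
The closest earlier result is due to \citet{loeper}. When a cost violates the weak condition of \citet{mtw}, he constructs some pair of smooth densities with a discontinuous optimal map. His argument tests convex combinations of supporting gradients, and Theorem~\ref{thm:cavity} uses that idea. What is new here is that the source is a fixed Gaussian, the conclusion covers whole classes of data with dimension-free constants, and a matching construction identifies the threshold. For the $p$-cost, \citet{cgn} prove perturbative regularity on convex domains. \citet{gk} extend the partial regularity theory of \citet{dpf} away from fixed points. They note that at fixed points the limited regularity of $p$-harmonic functions \citep{im} is an obstacle. Theorem~\ref{thm:gauss} concerns such a point. Its last step uses homogeneous solutions of the Monge--Amp\`ere equation studied by \citet{ds}, whose profile equation was also analyzed by \citet{andrews}.

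\section{Conclusion}

With a Gaussian prior, the exponent $p$ controls which data an exact flow can generate. For low-dimensional densities in high dimension, $p=2$ allows all of them, $p<2$ allows exactly those inside the radius $r_p$, and $p>2$ allows none. We have not classified all singular laws. Planar Gaussians with $\det\Sigma=1$ and general Gaussians in dimension three or more also remain open.

\appendix

\section{Details for Proposition~\ref{prop:flows}}\label{app:flows}

We use the following standard facts \citep{gm,villani}. A coupling of two laws in $\mathcal P_p$ is optimal if and only if its support is cyclically monotone. Every cyclically monotone set $\Gamma$ has potentials $\varphi,\psi$, conjugate for the cost, such that $\psi(y)-\varphi(x)\le h(y-x)$ with equality on $\Gamma$. If the projection of $\Gamma$ to one factor is dense, the potential on that factor is locally Lipschitz. The fibers of $\Gamma$ over that factor are then locally bounded and almost everywhere singletons.

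The next lemma is a dimension-free form of Mather's shortening lemma \citep[Chapter 8]{villani}.

\begin{lemma}\label{lem:lip}
Let two pairs satisfy \eqref{eq:mon}. Let $u,u'$ be their displacements $y-x$, $y'-x'$, and let $z,z'$ be their positions at time $t\in(0,1)$. Then
\[
|u-u'|\le\frac{C_p}{\min(t,1-t)}\,|z-z'| .
\]
\end{lemma}

\begin{proof}
Put $m=(u+u')/2$, $w=(u-u')/2$ and $\tau=2\min(t,1-t)$. The function $f(v)=h(m+v)+h(m-v)-2h(m)$ is even and convex. It is comparable to $(|m|+|v|)^{p-2}|v|^2$, with constants depending only on $p$. By \eqref{eq:mon} and convexity,
\[
f(w)\le f\bigl(z-z'+(1-2t)w\bigr)\le(1-\tau)f(w)+\tau f\bigl((z-z')/\tau\bigr).
\]
So $f(w)\le f((z-z')/\tau)$, which gives $|w|\le C_p|z-z'|/\tau$.
\end{proof}

Let $\Gamma$ be closed and cyclically monotone. By the lemma, each $z_t$ with $0<t<1$ is a bi-Lipschitz embedding of $\Gamma$ with closed image. Call $\Gamma$ \emph{complete} if it is homeomorphic to $\R^d$. By invariance of domain, this holds if and only if one of these maps is onto, and then all of them are. When $\Gamma=\supp\pi$ we have $\supp\rho_t=z_t(\Gamma)$, so completeness is the same as realizability. The graph of a continuous $G$ is homeomorphic to $\R^d$, which proves (1).

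Now let $\Gamma$ be complete. Through each $(t,z)\in(0,1)\times\R^d$ passes the segment of exactly one pair $(x,y)\in\Gamma$. Set
\[
v_t(z)=y-x,\qquad \Psi(t,z)=\varphi(x)+t\,h(y-x).
\]
The field $v$ is continuous, and Lipschitz in $z$. By convexity of $h$, for all $(t',z')\in(0,1)\times\R^d$,
\[
\psi(y)-(1-t')\,h\Bigl(\frac{y-z'}{1-t'}\Bigr)\le\Psi(t',z')\le\varphi(x)+t'\,h\Bigl(\frac{z'-x}{t'}\Bigr),
\]
with equalities at $(t,z)$. Hence $\Psi\in C^1$ and
\begin{equation}\label{eq:hj}
\nabla\Psi=A_p(v),\qquad \partial_t\Psi+h^*(\nabla\Psi)=0 .
\end{equation}

For (2), let $\Phi^\varepsilon(t,z)=-(1-2\varepsilon)^{p-1}\Psi(\varepsilon+(1-2\varepsilon)t,z)$. All its trajectories are straight and have constant speed. The inverse of its flow map is the bi-Lipschitz map $G^\varepsilon=z_\varepsilon\circ z_{1-\varepsilon}^{-1}$, so it has zero loss for the data law $G^\varepsilon_\#\gamma_d$. By \eqref{eq:hj} and Fenchel's inequality,
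\[
\Phi^\varepsilon(0,x)-\Phi^\varepsilon(1,y)\le h(y-x),
\]
with equality along trajectories. Thus $G^\varepsilon$ is optimal.

Compare the pair through $(1-\varepsilon,y)$ with $(G(y),y)$. Lemma~\ref{lem:lip} gives $|v_{1-\varepsilon}(y)|\le C|y-G(y)|$. As $\varepsilon\to0$, these pairs therefore accumulate only in the fiber over $y$, which is almost surely $\{G(y)\}$. Dominated convergence gives $G^\varepsilon\to G$ in $L^p(\gamma_d)$. \qed

\section{Details for Theorem~\ref{thm:cavity}}\label{app:cavity}

Constants in this appendix depend only on $p$ and $R$.

\paragraph{Three pairs forced by concentration.}
Let $A$ be the set of $y$ with $(G(y),y)\in\Gamma$ and $G(y)\in B(x,\delta)$. Define $A'$ in the same way from $x'$. A $1$-Lipschitz function $F$ satisfies $\gamma_d(F\le\E F-s)\le e^{-ds^2/2}$. Applying this to $F=\dist(\cdot,A)$ with $s=\E F$ gives $\E\dist(Y,A)\le\sqrt2\,\delta$. The same bound holds for $-A$ and $A'$.

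Let $P$ be the orthogonal projection onto the span of $x$ and $x'$. Since $d^{-1/2}\le\delta$,
\[
\E\Bigl[\dist(Y,A)+\dist(-Y,A)+\dist(Y,A')+|PY|+\bigl||Y|-1\bigr|\Bigr]\le C\delta .
\]
Hence there is a unit vector $e\perp x,x'$ such that $\Gamma$ contains pairs within $C\delta$ of each of
\[
(x,e),\qquad(x,-e),\qquad(x',e).
\]
Writing $u_*=u_*(x)$, orthogonality gives
\begin{equation}\label{eq:avg}
\tfrac12\bigl(A_p(e-x)+A_p(-e-x)\bigr)=A_p(u_*),\qquad h(e-x)=\bar h(x),\qquad h(e-x')=\bar h(x').
\end{equation}

\paragraph{The cavity.}
Let $t=\sqrt\delta$. Suppose that some $(x_0,x_0+u_0)\in\Gamma$ satisfies $|x_0+tu_0-x-tu_*|<\delta$. Its position at time $t$ is within $Ct$ of that of the pair near $(x,e)$. Lemma~\ref{lem:lip} then gives $|u_0|\le C$. Thus
\[
w:=x_0-x=-t(u_0-u_*)+O(t^2)=O(t).
\]
Apply \eqref{eq:mon} to this pair and the pairs near $(x,\pm e)$. With $s=\min(p,2)$, we get
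\begin{align*}
0&\le h(u_0+w)-h(u_0)+h(\pm e-x-w)-h(\pm e-x)+C\delta\\
&\le\bigl(A_p(u_0)-A_p(\pm e-x)\bigr)\cdot w+Ct^s .
\end{align*}
Average over the sign, use \eqref{eq:avg}, and divide by $t$:
\[
c\,|u_0-u_*|^{\max(p,2)}\le\bigl(A_p(u_0)-A_p(u_*)\bigr)\cdot(u_0-u_*)\le Ct^{s-1}.
\]
So the pair is within $o(1)$ of $(x,x+u_*)$ as $\delta\to0$, uniformly in $d$.

Now apply \eqref{eq:mon} to this pair and the pair near $(x',e)$:
\[
h(u_*)+\bar h(x')\le h(x+u_*-x')+\bar h(x)+o(1).
\]
This says $D(x,x')\ge-o(1)$, a contradiction for small $\delta_0$. Hence $z_t(\Gamma)$ misses $B(z,\delta)$, where $z=x+tu_*$.

\paragraph{The jump.}
Suppose that every fiber $\Gamma_y=\{x_0:(x_0,y)\in\Gamma\}$ has diameter less than $\delta$. The map $y\mapsto\operatorname{conv}\Gamma_y$ is upper semicontinuous, with nonempty compact convex values. For $t'\in[t,1]$ consider the inclusion
\[
y-z\in\frac{1-t'}{t'}\bigl(z-\operatorname{conv}\Gamma_y\bigr).
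\]
A solution gives a pair over $y$ whose position at time $t'$ lies in $B(z,\delta)$. Comparing it with a fixed pair in Lemma~\ref{lem:lip} bounds $y$ uniformly in $t'$. The Leray--Schauder principle for convex-valued maps then gives a solution for $t'=t$. This contradicts the existence of the cavity. \qed

\section{Details for Theorem~\ref{thm:main}}\label{app:main}

For part 1, write the generator of $\nu$ as the gradient of a convex function. The gradients of its Moreau envelopes are continuous optimal maps. They converge to $G$ almost everywhere and are dominated by $|G|$. Proposition~\ref{prop:flows}(1) finishes the proof.

\subsection{The Lower Bounds}

Suppose that $\liminf_de_{p,d}(\nu)=0$. Choose realizable laws $\mu_d$ with $W_p(\mu_d,\nu)\to0$ along a subsequence. For $x\in\supp\nu$ and fixed $\delta>0$, the masses $\mu_d(B(x,\delta))$ are eventually bounded below. Theorem~\ref{thm:cavity} therefore gives
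\begin{equation}\label{eq:Dpos}
D(x,x')\ge0\qquad\text{for all }x,x'\in\supp\nu .
\end{equation}
Let $x\neq0$, $\ell=\sqrt{1+|x|^2}$ and $c=|x|/\ell$, so that $|u_*(x)|=\ell c^{1/(p-1)}$. The function $D$ is smooth near $(x,x)$, and $D(x,\cdot)$ vanishes at $x$ together with its gradient. Its Hessian there is $D^2h(u_*)-D^2\bar h(x)$, with eigenvalues
\begin{equation}\label{eq:eig}
\ell^{p-2}c^\kappa\bigl(g_p(1)-g_p(c)\bigr)\ \text{ along }x,\qquad \ell^{p-2}(c^\kappa-1)\ \text{ on }x^\perp .
\end{equation}

\emph{Part 3.} Take a Lebesgue density point $x$ of $\supp\nu$ with $|x|>r_p$. Then $c\in(c_p,1)$, so the radial eigenvalue is negative. There are points of $\supp\nu$ that approach $x$ from directions tending to $x/|x|$. They violate \eqref{eq:Dpos}.

\emph{Part 4.} For $p>2$ we have $x+u_*(x)=-\lambda x$ with $\lambda=c^{-\kappa}-1>0$. If $|x'|=|x|$ and $x'\ne x$, then
\begin{equation}\label{eq:sphere}
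p\,D(x,x')=\bigl(|u_*|^2-\lambda|x-x'|^2\bigr)^{p/2}-|u_*|^p<0 .
\end{equation}
So $\supp\nu$ has at most one point of each norm. The tangential eigenvalue in \eqref{eq:eig} is also negative. By \eqref{eq:Dpos}, any two support points $x',x''$ near $x$ therefore satisfy $|x'-x''|\le C\bigl||x'|-|x''|\bigr|$. Thus $\supp\nu\setminus\{0\}$ is locally a Lipschitz image of a subset of $\R$, and has dimension at most one.

\emph{Corollary~\ref{cor:collapse}.} Call $x\in M$ heavy if $\mu(B(x,\delta))\ge e^{-\delta^2d}$. By \eqref{eq:sphere} and Theorem~\ref{thm:cavity}, any two heavy points are at distance less than $\varepsilon$. Choose $x$ heavy if possible, and apply a union bound to the points that are not heavy. \qed

\subsection{The Construction for $p<2$}

In $\R^{k+1}$ write $\xi=(a,\tau)$ and $u=(u_1,u_2)$, with $a,u_1\in\R^k$. For $\rho\ge0$ define the constrained Fenchel gap
\[
E_\rho(\xi)=\min\bigl\{h(u)+h^*(\xi)-\xi\cdot u:\ u\in\R^k\times[0,\rho]\bigr\}\ \ge0 .
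\]

\begin{lemma}\label{lem:convex}
For $p<2$ and every $\rho\ge0$, the function $E_\rho$ is convex on the cone $\mathcal C=\{|a|\le r_p\tau\}$.
\end{lemma}

\begin{proof}
The function is continuous, so it suffices to check convexity on segments that avoid $\{a=0\}$. These are dense because $k\ge2$. A nonnegative continuous function on a segment is convex if it is locally convex wherever it is positive. So let $\xi\in\mathcal C$ have $a\ne0$ and $E_\rho(\xi)>0$.

Then $u=A_q(\xi)$ has $u_2>\rho$. The minimizer $\tilde u$ has $\tilde u_2=\rho$ and $\nabla_{u_1}h(\tilde u)=a$. Let $K$ be the upper left $k\times k$ block of $D^2h$. Near $\xi$ the function $E_\rho$ is smooth, with
\[
D^2E_\rho(\xi)=D^2h(u)^{-1}-\begin{pmatrix}K(\tilde u)^{-1}&0\\0&0\end{pmatrix}.
\]
The Schur complement of the last diagonal entry of $D^2h(u)^{-1}$ is $K(u)^{-1}$. It is therefore enough to prove $K(\tilde u)\succeq K(u)$.

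Both points lie on the curve $\{v:\nabla_{v_1}h(v)=a,\ v_2\ge0\}$. Parametrize it by $c=|v_1|/|v|\in(0,1]$. Then $|v|^{p-1}=|a|/c$, and $v_2$ decreases as $c$ increases. The eigenvalues of $K(v)$ are
\[
|a|^\kappa g_p(c)\ \text{ along }a,\qquad |a|^\kappa c^{-\kappa}\ \text{ on }a^\perp .
\]
Let $c$ and $\tilde c$ be the parameters of $u$ and $\tilde u$. Then $c\le\tilde c\le1$, and $c\le c_p$ because $\xi\in\mathcal C$. The second eigenvalue increases with the parameter, since $\kappa<0$. For the first, \eqref{eq:g} gives $g_p(\tilde c)\ge\min(g_p(c),g_p(1))=g_p(c)$.
\end{proof}

\begin{proof}[Proof of part 2]
Let $\delta=(k+1)/d+2\sqrt{(\log d)/d}$. We may assume $\delta<1/2$, since otherwise $\mu=\gamma_d$ gives the bound. Split $y=(y_1,y_2)\in\R^k\times\R^{d-k}$, and put $\rho=|y_2|$ and $w(y)=(y_1,\rho)\in\R^{k+1}$.

\emph{An auxiliary quadratic problem.}
By Lemma~\ref{lem:convex}, the compact set
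\[
\mathcal K=\{\xi\in\mathcal C:E_{1-\delta}(\xi)=0\}=A_p\bigl(\{u:\ |u_1|\le r_pu_2,\ u_2\le1-\delta\}\bigr)
\]
is convex. It contains $\Xi(x):=A_p\bigl((1-\delta)(-x,1)\bigr)$ for every $x\in\supp\nu$.

The law of $-w(Y)$ has a density. By Brenier's theorem there is a lower semicontinuous convex function $b$ such that $\nabla b(-w(Y))$ has law $\Xi_\#\nu$. Write $\nabla b(-w(Y))=\Xi(X)$, so that $X\sim\nu$. Almost surely, $\Xi(X)$ is the unique minimizer of $\xi\cdot w(Y)+b^*(\xi)$ on $\mathcal K$.

\emph{A continuous $p$-optimal map.}
For $\eta>0$ let $f(\xi)=b^*(\xi)+\eta|\xi|^2$, and define on $\R^d$
\[
\varphi(x)=\min_{\xi=(a,\tau)\in\mathcal K}\bigl[a\cdot x_1+\tau|x_2|+h^*(\xi)+f(\xi)\bigr].
\]
We claim that $\varphi(x)+h(y-x)$ has a unique minimizer $x=G_\eta(y)$ for every $y$.

Minimize first in $x$ for fixed $\xi$. Since $\tau\ge0$, this problem is strictly convex, and its minimizer has $x_2$ on the segment $[0,y_2]$. Substituting $u=(y_1-x_1,\rho-|x_2|)$ shows that the minimum equals
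\begin{equation}\label{eq:reduced}
\xi\cdot w(y)+E_\rho(\xi)+f(\xi).
\end{equation}
By Lemma~\ref{lem:convex}, this function is strictly convex on $\mathcal K$, where it is also proper and lower semicontinuous. The claim follows.

Comparison with $u=0$ gives $h(u)\le\xi\cdot u$, so $|G_\eta(y)-y|\le C_p$. Limits of minimizers are minimizers, so $G_\eta$ is continuous. Its graph is cyclically monotone by the minimizing property. Hence $G_\eta$ is the optimal generator of $(G_\eta)_\#\gamma_d$, and this law is realizable by Proposition~\ref{prop:flows}(1).

\emph{The error.}
On the event $\rho\ge1-\delta$, the term $E_\rho$ in \eqref{eq:reduced} vanishes on $\mathcal K$, and $u=A_q(\xi)$. As $\eta\to0$, the minimizer $\xi$ tends to $\Xi(X)$. Therefore, on this event,
\[
G_\eta(Y)\longrightarrow\Bigl(Y_1+(1-\delta)X,\ (\rho-1+\delta)\frac{Y_2}{\rho}\Bigr).
\]
The limit is within $|Y_1|+|\rho-1|+C_p\delta$ of $(X,0)$.

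We have $\E|Y_1|^2=k/d$, $\E\rho^2=1-k/d$ and $\operatorname{Var}\rho\le1/d$. Hence $1-(k+1)/d\le\E\rho\le1$, and Gaussian concentration gives $\mathbb P(\rho<1-\delta)\le d^{-2}$. On that event the error is at most $|Y|+C_p$. Altogether,
\[
\limsup_{\eta\to0}\|G_\eta(Y)-(X,0)\|_{L^2}\le C_p\sqrt{(k+\log d)/d}.
\]
Since $p<2$, this bounds $e_{p,d}(\nu)$.
\end{proof}

\section{Details for Theorem~\ref{thm:gauss}}\label{app:gauss}

Suppose that realizable laws converge to $\mathcal N(0,\Sigma/2)$. Their optimal plans converge weakly to the optimal plan $\pi$ of the limit. Their fields $v_{1/2}$ are uniformly Lipschitz by Lemma~\ref{lem:lip}. A subsequential limit defines a complete set $\Gamma\supset\supp\pi$. We show that no such set exists.

This statement is symmetric in the two marginals. After a rotation and relabeling, they are centered Gaussians with densities $\rho_i$ and coordinate variances $\sigma_{ij}^2$, for $i=0,1$ and $j=1,2$, where
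\[
\sigma_{11}<\sigma_{01},\qquad\sigma_{12}>\sigma_{02},\qquad\rho_1(0)>\rho_0(0).
\]
In this appendix $a=q-1\in(0,1)$. We first find the signs of the displacement. We then bound its expanding component from below, and finally show that this bound is impossible for a Lipschitz field.

\subsection{Signs of the Displacement}

\begin{lemma}\label{lem:sign}
For $(x,y)\in\Gamma$ and $u=y-x$, we have $x_2u_2\ge0$ and $y_1u_1\le0$.
\end{lemma}

\begin{proof}
By symmetry it suffices to prove the first inequality. Fold both laws onto the upper half-plane, and solve the transport problem for the smaller cost $h(u_1,(u_2)_+)$. Its conjugate potentials $\varphi,\psi$ are nondecreasing in the second variable.

Let $I(x)$ be the interval $\{s>0:\varphi(x_1,s)=\varphi(x)\}$, and define $J(y)$ in the same way from $\psi$. Let $m_0(x)$ be the mean of $\mathcal N(0,\sigma_{02}^2)$ conditioned on $I(x)$, or $x_2$ if $I(x)$ is a point. Define $m_1(y)$ from $\sigma_{12}$ and $J(y)$. The laws are products, so $\E m_0=\E x_2$ and $\E m_1=\E y_2$.

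Consider a pair at which the dual constraint is an equality. If $u_2>0$, the constraint gives $\varphi(x_1,s)>\varphi(x)$ for $s>x_2$, and $\psi(y_1,s)<\psi(y)$ for $s<y_2$. Hence $m_1-m_0\ge u_2$. If $u_2\le0$, it gives
\[
\psi(y_1,s)-\psi(y)\le\varphi(x_1,s)-\varphi(x)\qquad\text{for all }s>0 .
\]
So both endpoints of $J$ are at least those of $I$. The conditional mean of a centered Gaussian on a subinterval of $(0,\infty)$ increases with the endpoints and with the variance. Hence $m_1\ge m_0$.

It follows that $\E u_2\ge\E(u_2)_+$, so $u_2\ge0$ almost surely. Unfold the plan with a common random sign. Its true cost equals the relaxed optimum, so it is $\pi$.

Thus $x_2u_2\ge0$ holds $\pi$-almost everywhere. The source potential of $\Gamma$ is locally Lipschitz with gradient $A_p(u)$ almost everywhere, so it is nondecreasing in $|x_2|$ on each half-plane. At every pair of $\Gamma$ it is touched from below by a function with gradient $A_p(u)$. The inequality therefore holds on all of $\Gamma$.
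\end{proof}

\subsection{The Equation at a Special Time}

Choose $t$ with $t^2\rho_0(0)=(1-t)^2\rho_1(0)$. Let $u=v_t$ and $\xi=A_p(u)$. The field $u$ is Lipschitz, and $\xi$ is a locally Lipschitz gradient by \eqref{eq:hj}. Lemma~\ref{lem:sign} gives $z_2u_2\ge0\ge z_1u_1$. So $u_2=0$ on $\{z_2=0\}$ and $u(0)=0$. We work in a small ball $B_r$, with constants independent of $r$.

Put $X=z-tu$ and $Y=z+(1-t)u$. Their Jacobians are nonnegative, because $z+(t'-t)u$ is bi-Lipschitz for every $t'\in(0,1)$. Almost every point has exactly one preimage under each map. By the area formula, the density of $\rho_t$ is
\[
\rho_t=\rho_0(X)\det DX=\rho_1(Y)\det DY .
\]
With $\bar\rho=t\rho_0(X)+(1-t)\rho_1(Y)$, expanding the determinants gives
\begin{equation}\label{eq:pde}
\dv u=-\beta+\vartheta\det Du,\qquad \beta=\frac{\rho_1(Y)-\rho_0(X)}{\bar\rho},\qquad\vartheta=\frac{t^2\rho_0(X)-(1-t)^2\rho_1(Y)}{\bar\rho}.
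\end{equation}
Here $\bar\rho,\beta,\vartheta$ are smooth even functions of $(z,u)$. We have $b:=\beta(0,0)>0$, and $\vartheta=O(r^2)$ by the choice of $t$.

Let $B=I-\vartheta\adj Du$. By \eqref{eq:pde}, $\rho_1(Y)\adj DY-\rho_0(X)\adj DX=-\bar\rho B\,Du$. The columns of the adjugate of a Jacobian matrix are divergence-free. Hence, in distributions,
\begin{equation}\label{eq:lin}
\dv(\bar\rho B\,\partial_ju)=\rho_tQ_j,\qquad Q_j=\frac{Y_j}{\sigma_{1j}^2}-\frac{X_j}{\sigma_{0j}^2}.
\end{equation}
We have $|Q|\le Cr$, and $Q_2\le-cz_2+Cu_2$ for $z_2\ge0$.

Where $u\ne0$, let $H=DA_q(\xi)$, whose eigenvalues are $a|\xi|^{a-1}$ and $|\xi|^{a-1}$. Near such a point, difference quotients of $\Psi(t,\cdot)$ solve linear equations with bounded right-hand side. Their coefficients are within relative error $O(r^2)$ of the continuous matrix $H$. The Calder\'on--Zygmund and Schauder estimates show that $u$ is smooth there.

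On $\{u\ne0\}$ define the elliptic operator
\[
Lw=\bar\rho^{-1}\dv(\bar\rho BH\nabla w)=\tr\bigl(B\,D(H\nabla w)\bigr)+O(r)\,|H\nabla w| .
\]
Since $\partial_ju=H\nabla\xi_j$, equation \eqref{eq:lin} reads $L\xi_j=mQ_j$, where $m=\rho_t/\bar\rho\in[0,C]$.

Let $N=H^{1/2}D\xi\,H^{1/2}$, which is symmetric and similar to $Du$. Let $\hat B=I-\vartheta\adj N$, which commutes with $N$. For a function $f$ of $\xi$, such as $u_j$, write $\hat f=H^{-1/2}D^2f\,H^{-1/2}$. The chain rule gives
\begin{equation}\label{eq:chain}
Lz_j=\tr(\hat B\hat u_jN)+O(r|H|),\qquad Lf(\xi)=\tr(\hat B\hat fN^2)+m\nabla f\cdot Q .
\end{equation}
With $S=\xi_2/|\xi|$, we also have
\begin{equation}\label{eq:tr}
|\hat u_j|\le C/|\xi|,\qquad\tr\hat u_2=\partial_{\xi_2}\log\det H=-2(1-a)S^2/\xi_2 .
\end{equation}

\subsection{A Lower Bound for the Expanding Component}

\begin{lemma}\label{lem:pos}
For small $r$, $\xi_2>0$ in $B_r^+=B_r\cap\{z_2>0\}$.
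\end{lemma}

\begin{proof}
We prove integrability of a negative power, in the manner of \citet{dsc}. Let $0\le\eta\in C_c^\infty(B_r^+)$ and $\omega=\xi_2^a+\varepsilon$. Test \eqref{eq:lin} for $j=2$ with $\eta^4\omega^{-2}$. To justify this, replace $\xi_2^a$ by $(\xi_2+\varepsilon')^a$ and use Fatou's lemma as $\varepsilon'\to0$.

On $\{\xi_2>0\}$ we have $B\partial_2u\cdot\nabla\omega\ge c|\partial_2u|^2$. On $\{\xi_2=0\}$ we have $\partial_2u=0$ almost everywhere. Also $u_2\le\omega$. Young's inequality gives, with constants depending on $\eta$,
\[
\int\eta^4\bigl(\omega^{-3}|\partial_2u|^2+m\,\omega^{-2}\bigr)\le C\int\eta^2\omega^{-1}.
\]
Where $\partial_2u$ is small, so is $\det Du$, and \eqref{eq:pde} gives $\det DX\ge1/2$. Thus $m+|\partial_2u|^2\ge c$, and the left side is at least $c\int\eta^4\omega^{-2}$. By Cauchy--Schwarz this integral is bounded independently of $\varepsilon$. Hence $\xi_2^{-2a}\in L^1_{\rm loc}(B_r^+)$.

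Near a zero $z_0$ of $u$ we would have $\xi_2^a\le|u|\le C|z-z_0|$, which contradicts this integrability. So $u\neq0$ in $B_r^+$. The strong maximum principle for $L\xi_2\le C|H|\xi_2$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:hopf}
In the upper half-plane near the origin, $z_2\le C\xi_2^a$.
\end{lemma}

\begin{proof}
\emph{The domain.} The field $u$ cannot vanish on a segment of $\{z_2=0\}\cap B_r$. Otherwise its flux out of a rectangle of small height $\varepsilon$ over that segment would be at least $-C\varepsilon^2$, although $\dv u\le-b/2$. So there is a rectangle $\mathcal R=[-r_1,r_2]\times[0,r_3]\subset B_r$, with all $r_i>0$, such that $u\neq0$ at the two lower corners. Lemma~\ref{lem:pos} and Hopf's lemma give $\xi_2\ge c_{\mathcal R}z_2$ on $\partial\mathcal R$.

\emph{The barrier.} Put $\sigma=\xi_1/\xi_2$, so that $S=(1+\sigma^2)^{-1/2}$, and
\[
P(\sigma)=(1-a)(1-2S^2)S^{2-2a}=aS^{2-2a}-\bigl(\sigma S^{2-2a}\bigr)'.
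\]
Then $P>0$ for $|\sigma|>1$. Its integral over $\R$ is positive if $a<1/2$, and is $+\infty$ otherwise. Hence there is an even function in $C_c^\infty(\R)$ with integral zero that lies strictly below $P$. It equals $\chi''$ for an even $\chi\in C_c^\infty(\R)$. The positive function $S^{2a-2}(P-\chi'')$ tends to $1-a$ at infinity, so
\begin{equation}\label{eq:margin}
(1-a)(1-2S^2)-\chi''S^{2a-2}\ge c>0 .
\end{equation}
For large $\Lambda$, let $\tau(z)=1/\beta(z,0)$ and
\[
f=f^0+f^1=\frac\Lambda b\,\xi_2^a+\frac1{\Lambda b}\,\xi_2^a\chi(\sigma),\qquad w=z_2+\tau u_2-f(\xi).
\]
Given $\mathcal R$, we have $w\le0$ on $\partial\mathcal R$ for large $\Lambda$. It suffices to rule out a positive interior maximum of $w$. We compute at such a point. Below, $o(1)$ tends to zero uniformly as $r\to0$ and $\Lambda\to\infty$, and subscripts on $f$ denote derivatives in $\xi$.

\emph{The first-order condition.} Put $\alpha=H^{1/2}e_2$, $\zeta=H^{-1/2}\nabla f$ and $\lambda=|H|/f_2$. Then $\lambda\asymp|\alpha|/|\zeta|\asymp S^{1-a}/\Lambda$, and $\alpha\cdot\zeta=f_2\asymp|\alpha||\zeta|$. Since $w>0$, we have $f\le Cr$. Therefore
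\begin{equation}\label{eq:unit}
\lambda/\xi_2\asymp|H|/f\ge c|H|/r .
\end{equation}
The equation $\nabla w=0$ reads
\begin{equation}\label{eq:first}
N(\zeta-\tau\alpha)=\alpha+O(r^2|\alpha|).
\end{equation}
So $N$ has an eigenvalue $n_2=O(\lambda)$. By \eqref{eq:pde}, the other is
\[
n_1=-1/\tau-n_2+O(r|u|+r^2\lambda)=-b+o(1).
\]
Let $\nu_1,\nu_2$ be the unit eigenvectors. Projecting \eqref{eq:first} on $\nu_1$ gives $\zeta\cdot\nu_1=o(|\alpha|)$. Hence, up to sign, $\nu_2=\zeta/|\zeta|+o(1)$ and $\nu_1=H^{1/2}e_1/\sqrt{H_{11}}+o(1)$. Projecting on $\nu_2$ gives
\[
n_2=(1+o(1))\frac{f_2}{|\zeta|^2}=(1+o(1))\frac{\det H}{H_{11}f_2}\asymp\lambda .
\]

\emph{The second-order condition.} The terms of $Lw$ that contain derivatives of $\tau$ are $O(r|H|)$. Also $\nabla f\cdot Q\le Cr|f_1|+Cf_2u_2\le Cr|H|$. By \eqref{eq:chain},
\[
Lw\ge\tr\bigl(\hat B\hat u_2(N+\tau N^2)\bigr)-\tr(\hat B\hat f^0N^2)-\tr(\hat B\hat f^1N^2)-Cr|H| .
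\]
The last term is $o(\lambda/\xi_2)$ by \eqref{eq:unit}. We evaluate the three traces up to errors of that size.
\begin{itemize}
\item Both eigenvalues of $N+\tau N^2$ are $n_2+o(\lambda)+O(r|u|)$. By \eqref{eq:tr}, the first trace is $-2(1-a)S^2n_2/\xi_2$.
\item We have $\hat f^0=-(1-a)\,\zeta^0\otimes\zeta^0/(\xi_2f^0_2)$, where $\zeta^0=H^{-1/2}\nabla f^0=\zeta+O(|\alpha|/\Lambda)$. Since $\zeta^0\cdot\nu_1=o(|\alpha|)$, only the direction $\nu_2$ contributes. The second trace is $-(1-a)n_2/\xi_2$.
\item The matrix $\hat f^1$ vanishes unless $S\asymp1$, and is $O(\lambda/\xi_2)$. So only $\nu_1$ contributes. The third trace is $b^2f^1_{11}/H_{11}$, that is, $\chi''S^{2a-2}n_2/\xi_2$.
\end{itemize}
By \eqref{eq:margin}, $Lw\ge(c-o(1))\,n_2/\xi_2>0$. This is impossible at a maximum. Choosing $r$ small and then $\Lambda$ large proves the lemma.
\end{proof}

\subsection{A Liouville Theorem}

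By \eqref{eq:pde} and Lemma~\ref{lem:hopf}, any subsequential limit of $u(\varepsilon z)/\varepsilon$ as $\varepsilon\to0$ contradicts the next lemma. This will prove Theorem~\ref{thm:gauss}.

\begin{lemma}
Let $p>2$ and $b>0$. There is no Lipschitz field $u$ on $\{z_2\ge0\}$ such that $\dv u=-b$, the field $\xi=A_p(u)$ is a gradient, and $\xi_2\ge c_0z_2^{p-1}$ for some $c_0>0$.
\end{lemma}

\begin{proof}
\emph{Comparison functions.} For $\Lambda\ge1$, let $s(\theta)>0$ solve
\[
s''+s=s^{-1-2a},\qquad s(\pi/2)=\Lambda,\qquad s'(\pi/2)=0 .
\]
The energy $s'^2+s^2+s^{-2a}/a$ is conserved, and $s$ is symmetric about $\pi/2$. In polar coordinates on $\{\xi_2\ge0\}$, let $\Theta(\xi)=(|\xi|s(\theta))^q/q$. Its Hessian is positive definite, and
\begin{equation}\label{eq:ma}
\det D^2\Theta=a|\xi|^{2a-2}s^{1+2a}(s''+s)=\det H .
\end{equation}
Let $f_\Lambda=\partial_{\xi_2}\Theta=|\xi|^aF(\theta)$, where $F=s^a(s\sin\theta+s'\cos\theta)$. For $\Lambda=1$ this is $u_2$. We need two properties:
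\begin{enumerate}
\item[(i)] For each $C$, we have $F\ge C\sin^a\theta$ on $[0,\pi]$ when $\Lambda$ is large.
\item[(ii)] For each $\Lambda>1$, we have $F>\sin\theta$ on $[0,\pi]$.
\end{enumerate}

Let $\Lambda>1$. The function $\eta=(s^2)'$ solves
\begin{equation}\label{eq:sturm}
\eta''+4\eta=2(1-a)s^{-2-2a}\eta .
\end{equation}
Since $a<1$, Sturm comparison shows that its zeros are more than $\pi/2$ apart. Hence $s'>0$ on $[0,\pi/2)$. As $(s\sin\theta+s'\cos\theta)'=s^{-1-2a}\cos\theta$, the function $F$ is positive and increasing on $[0,\pi/2]$. Also $s\ge\Lambda\sin\theta$, because $s''+s>0$. So $F\ge\Lambda^q\sin^{q+1}\theta$, and (i) will follow once $F(0)$ is bounded below for large $\Lambda$.

Let $s_0=s(0)$. We have $s_0=\int_0^{\pi/2}s^{-1-2a}\sin\theta\,d\theta\le s_0^{-1-2a}$, so $s_0\le1$. Suppose that $F(0)=s_0^as'(0)\le1$. Conservation of energy then forces $\ell=s_0^{1+a}$ to be small for large $\Lambda$. The function $\tilde s(\sigma)=s(\ell\sigma)/s_0$ solves
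\[
\tilde s''=\tilde s^{-1-2a}-\ell^2\tilde s,\qquad\tilde s(0)=1,\qquad0<\tilde s'(0)\le1 .
\]
So $1\le\tilde s\le3$ and $\tilde s'\ge c\sigma$ on $[0,1]$. Integrating \eqref{eq:sturm} against $\sin2\theta$ gives
\[
s_0s'(0)=(1-a)\int_0^{\pi/2}s^{-1-2a}s'\sin2\theta\,d\theta\ge c\,\ell s_0^{-2a}=c\,s_0^{1-a}.
\]
Hence $F(0)\ge c$, which proves (i).

Property (ii) holds for large $\Lambda$, and it always holds at $\theta=0,\pi$. At the largest $\Lambda>1$ where it failed, $F$ would touch $\sin\theta$ at an interior angle. There $D^2\Theta\,e_2=He_2$, so $D^2\Theta=H$ by \eqref{eq:ma}. Euler's relation would then give $s=1$ and $s'=0$ at that angle, hence $\Lambda=1$. This proves (ii).

\emph{A touching point.} Suppose the lemma is false. Consider all fields as in the statement with a fixed Lipschitz bound and a fixed $c_0$. They are smooth in the open half-plane. The class is closed under horizontal translations, dilations and locally uniform limits. By (i), for large $\Lambda$ every member satisfies
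\[
w:=f_\Lambda(\xi)-u_2-bz_2\ge0 .
\]
This fails for $\Lambda=1$. Let $\Lambda>1$ be the least value for which it holds throughout the class.

Take violations for parameters increasing to $\Lambda$, and normalize them to occur at $z=(0,1)$. By (ii), the values $u(0,1)$ stay bounded. A limit is a member of the class with $w\ge0$ and $w(0,1)=0$.

\emph{The strong maximum principle.} Now $L=\dv(H\nabla\,\cdot)$, and \eqref{eq:chain} holds with $\hat B=I$ and no lower-order terms. Put $f=f_\Lambda$ and $\Delta=-\det N$, and define $\alpha,\zeta$ as before. Since $\tr N=-b$, we have $N^2+bN=\Delta I$. Thus
\[
H^{1/2}\nabla w=N(\zeta-\alpha)-b\alpha,\qquad Lw=\tr(\hat fN^2)-\Delta\tr\hat u_2 .
\]
The matrix $\hat\Theta$ is positive definite with determinant one, and $\zeta=\hat\Theta\alpha$. In particular $\alpha\cdot\zeta>0$. Differentiating \eqref{eq:ma} in $\xi_2$ gives $\tr(\hat\Theta^{-1}\hat f)=\tr\hat u_2$.

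Suppose that $N(\zeta-\alpha)=b\alpha$. Then $N\zeta=(N+b)\alpha$ and $N^2\zeta=\Delta\alpha$. If $\Delta=0$, the vectors $\zeta$ and $\alpha$ are eigenvectors for $0$ and $-b$, which contradicts $\alpha\cdot\zeta>0$. So $N^2/\Delta$ and $\hat\Theta^{-1}$ are symmetric matrices of determinant one that send $\zeta$ to $\alpha$. Such a matrix is unique when $\alpha\cdot\zeta\ne0$. Hence $N^2=\Delta\hat\Theta^{-1}$, and the expression for $Lw$ vanishes.

At an interior zero of $w$ we have $\nabla w=0$, so $\zeta\ne\alpha$. Near that point, $N\mapsto N(\zeta-\alpha)-b\alpha$ is an affine isomorphism from the symmetric matrices of trace $-b$ onto $\R^2$. The previous paragraph therefore gives $|Lw|\le C|\nabla w|$ there. By the strong maximum principle, the zero set of $w$ is open. So $w\equiv0$.

By (ii), this implies $|u|\le Cz_2$. Integrate $\dv u=-b$ over $[-R,R]\times[0,1]$ and use $u_2\ge0$. We obtain $-2bR\ge-C$ for every $R$, a contradiction.
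\end{proof}

\end{document}
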